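\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ex}{Example}
\numberwithin{equation}{section}

\newcommand{\mi}{\mathbb{I}}
\newcommand{\mj}{\mathbb{J}}
\newcommand{\cB}{\mathcal{B}}

\title[Grid extension and extreme volumes for quasi-copulas]
{Grid extension and extreme volumes for $d$-quasi-copulas via minima
and averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bel\v sak, Omladi\v c, Vuk and Zalar proved that values on certain grids
extend to a $d$-quasi-copula, provided that they are monotone and
$1$-Lipschitz along the edges and respect the Fr\'echet--Hoeffding bounds.
We prove this for every finite rectangular grid in a few lines, using a
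known formula of McShane type and no auxiliary results. We also replace
their computer solution of the extreme volume problem by a one-page
averaging argument, which is valid for every $d\ge2$ and uses no linear
programming.
\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

By Sklar's theorem \cite{Skl59}, the dependence among the components of a
random vector is described by a copula. When the copula is only partly
known, one works with pointwise infima and suprema of sets of copulas.
These need not be copulas, but they belong to the larger class of
quasi-copulas, which originates in \cite{ANS93} and is surveyed in
\cite{AMB20}. A quasi-copula can give a box a negative volume, or a volume
larger than $1$, and it is natural to ask how far this can go. We first
recall the definitions.

Throughout, $d\ge2$. A function $Q:[0,1]^d\to[0,1]$ is a
\emph{$d$-quasi-copula} if it has the following three properties.
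\begin{enumerate}
\item[(BC)] \emph{Boundary condition:} $Q(x)=0$ if some coordinate of $x$
is $0$, and $Q(x)=x_i$ if $x_j=1$ for all $j\ne i$.
\item[(MC)] \emph{Monotonicity condition:} $Q(x)\le Q(y)$ if $x_i\le y_i$
for all $i$.
\item[(LC)] \emph{Lipschitz condition:}
$|Q(x)-Q(y)|\le\sum_{i=1}^d|x_i-y_i|$ for all $x,y$.
\end{enumerate}
With $t^+:=\max\{t,0\}$, the \emph{Fr\'echet--Hoeffding bounds} are
\[
W(x):=(x_1+\dots+x_d-d+1)^+,\qquad M(x):=\min\{x_1,\dots,x_d\}.
\]
Both satisfy (BC), and $0\le W\le M\le1$. Every quasi-copula satisfies
$W\le Q\le M$, as one sees by comparing $x$ with $(1,\dots,1)$ and with
$(1,\dots,1,x_i,1,\dots,1)$.

Let $\cB=\prod_{i=1}^d[a_i,b_i]\subseteq[0,1]^d$ be a box, with $a_i<b_i$.
The \emph{depth} of a vertex $v$ of $\cB$ is the number of indices $i$ with
$v_i=a_i$, and the \emph{$Q$-volume} of $\cB$ is
\[
V_Q(\cB):=\sum_{v\text{ vertex of }\cB}(-1)^{\operatorname{depth}(v)}Q(v).
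\]

Open Problem 5 of \cite{AMB20} asks for the extreme values of $V_Q(\cB)$
over all $Q$ and $\cB$. The cases $d=2,3,4$ were settled in
\cite{NQRU02,BMU07,UF23}. Bel\v sak, Omladi\v c, Vuk and Zalar \cite{BOVZ}
computed the minimum for $d\le18$ and the maximum for $d\le17$, and thereby
refuted a conjecture of \cite{UF23}. They solved linear programs with more
than $2^d$ variables, in floating point arithmetic for the larger $d$.
Their main theorems \cite[Theorems 2.1 and 2.2]{BOVZ} guarantee that the
grid values so obtained come from a quasi-copula. The proof extends the
data to the coordinate faces, subdivides the cube, integrates a piecewise
constant density, and checks (MC) and (LC) through two lemmas and three
propositions. An earlier extension theorem, for product sets whose factors
contain $0$ and $1$, is proved in \cite{KKMO} by induction on the dimension
of faces.

We prove both main theorems of \cite{BOVZ} at once, for arbitrary finite
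rectangular grids, by writing the extension as a single minimum. The formula
is not new. It is a one-sided form of McShane's Lipschitz extension
\cite{McS34}, and it is the improved upper Fr\'echet--Hoeffding bound of
Tankov \cite{Tan11} for $d=2$ and of Lux and Papapantoleon
\cite[Theorem 3.1]{LP17} for general $d$. The latter is the work closest
to our proof. It assumes, however, that the data are the restriction of a
quasi-copula, which is what has to be shown here. Our observation is that
the hypotheses of \cite{BOVZ} already make the formula work, and that
(BC) needs no separate computation.

We then recover the extreme volumes found in \cite{BOVZ} exactly and by
hand, from one formula valid in all dimensions. An analytic solution for
all $d$ was given earlier by Omladi\v c, Vuk and Zalar \cite{OVZ}. As we
recall it, that paper symmetrizes the linear program and solves its dual.
We did not have its text at hand, and we claim no priority for the extreme
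values or for the use of symmetry. Our argument needs no duality: it
consists of one inequality and the standard decomposition of a vector into
its level sets, familiar for instance from \cite{Lov83}.

Section \ref{sec:grid} contains the extension theorem (Theorem \ref{main})
and its complete proof. Section \ref{sec:solution} applies it to the volume
problem (Theorem \ref{volumes} and Tables \ref{tab:min} and \ref{tab:max}).
None of the cited results is used in the proofs.

\section{Reduction of the problem to a grid}
\label{sec:grid}

In this section we show that the obvious necessary conditions on the values
of a quasi-copula on a grid are also sufficient.

Fix an integer $s\ge1$ and, for $i=1,\dots,d$, numbers
$0\le t_{i,0}\le\dots\le t_{i,s}\le1$. The points of the grid are
\[
x_\mi:=(t_{1,\mi_1},\dots,t_{d,\mi_d}),\qquad
\mi=(\mi_1,\dots,\mi_d)\in\{0,\dots,s\}^d .
\]
As in \cite{BOVZ}, $\mi\sim_\ell\mj$ means that $\mj$ arises from $\mi$ by
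adding $1$ to the $\ell$-th entry. For $x,y\in[0,1]^d$ put
\[
\rho(x,y):=\sum_{i=1}^d(x_i-y_i)^+ .
\]

\begin{theorem}
\label{main}
Let $q_\mi$, $\mi\in\{0,\dots,s\}^d$, be real numbers such that
\begin{align}
0\le q_\mj-q_\mi&\le(x_\mj)_\ell-(x_\mi)_\ell
 &&\text{for all $\ell$ and all }\mi\sim_\ell\mj,\label{edges}\\
W(x_\mi)\le q_\mi&\le M(x_\mi)&&\text{for all }\mi.\label{bounds}
\end{align}
Then
\begin{equation}
\label{formula}
Q(x):=\min\Big\{M(x),\ \min_{\mi}\big(q_\mi+\rho(x,x_\mi)\big)\Big\}
\end{equation}
is a $d$-quasi-copula, and $Q(x_\mi)=q_\mi$ for all $\mi$.
\end{theorem}

The grid $\prod_i\{a_i,1\}$ gives \cite[Theorem 2.1]{BOVZ}, and the grid
$\prod_i\{a_i,b_i,1\}$ gives \cite[Theorem 2.2]{BOVZ}. In those statements
the lower bound in \eqref{bounds} is written as the two conditions
$q_\mi\ge0$ and $q_\mi\ge\sum_i(x_\mi)_i-d+1$. The cases $a_i=0$ and
$b_i=1$ are included.

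\begin{ex}
On the grid $\{\frac13,\frac23\}^2$ prescribe the value $0$ at
$(\frac13,\frac13)$ and the value $\frac13$ at the other three points.
After two redundant terms are dropped, \eqref{formula} reads
\[
Q(x)=\min\big\{x_1,\ x_2,\ (x_1-\tfrac13)^++(x_2-\tfrac13)^+,\
\tfrac13+(x_1-\tfrac23)^++(x_2-\tfrac23)^+\big\}.
\]
This quasi-copula gives the square $[\frac13,\frac23]^2$ the volume
$-\frac13$.
\end{ex}

\begin{proof}[Proof of Theorem \ref{main}]
Each function in the minimum \eqref{formula} satisfies (MC) and (LC), hence
so does $Q$.

By the definition of $W$ and by \eqref{bounds},
\[
W(x)\le W(x_\mi)+\rho(x,x_\mi)\le q_\mi+\rho(x,x_\mi).
\]
So $W\le Q\le M$. Thus $Q$ has values in $[0,1]$ and inherits (BC) from $W$
and $M$.

Finally, walk from $x_\mi$ to $x_\mj$ along edges of the grid, moving each
coordinate in one direction only. By \eqref{edges}, a step down does not
increase $q$, and a step up increases it by at most the length of the step.
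Hence $q_\mj\le q_\mi+\rho(x_\mj,x_\mi)$, with equality for $\mi=\mj$. As
also $q_\mj\le M(x_\mj)$, we get $Q(x_\mj)=q_\mj$.
\end{proof}

\begin{remark}
The grid need not contain $(1,\dots,1)$, so Theorem \ref{main} applies to
the $2^d$ vertices of any box. The linear programs on these vertices, which
\cite{BOVZ} treats as relaxations, are therefore always exact. In
particular, the second program on $3^d$ points, solved there for $d=5,6$,
can be dispensed with.
\end{remark}

\section{Solution to the problem in every dimension}
\label{sec:solution}

In this section we express both extreme volumes by one formula. We evaluate
it in Subsections \ref{subsec:min} and \ref{subsec:max}, and find its
growth in Subsection \ref{subsec:growth}.

For $S\subseteq\{0,1,\dots,d-1\}$ define
\[
c(S):=\sum_{k\in S}(-1)^k\binom{d-1}{k},\qquad
w(S):=\begin{cases}
|S|,&\text{if }0\in S,\\
|S|+\frac{d}{d-1},&\text{if }0\notin S.
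\end{cases}
\]
Note that $w(S)\ge1$. Let $\mu_d^-$ be the smallest and $\mu_d^+$ the
largest of the quotients $c(S)/w(S)$. The sets $\{1\}$ and $\{0\}$ show
that $\mu_d^-<0<\mu_d^+$.

\begin{theorem}
\label{volumes}
For every $d\ge2$, the minimum and the maximum of $V_Q(\cB)$ over all
$d$-quasi-copulas $Q$ and all boxes $\cB\subseteq[0,1]^d$ are $\mu_d^-$ and
$\mu_d^+$. Moreover, each quotient $c(S)/w(S)$ is attained by some
quasi-copula on the box $[rh,(r+1)h]^d$, where $r=|S\setminus\{0\}|$ and
$h=1/w(S)$.
\end{theorem}

\begin{proof}
\emph{The bounds.} Given $Q$ and $\cB=\prod_i[a_i,b_i]$, let $p_k$ be the
mean of $Q$ over the $\binom dk$ vertices of depth $k$, and put
$\delta_k:=p_k-p_{k+1}$ for $0\le k\le d-1$. By Pascal's rule,
\begin{equation}
\label{pascal}
V_Q(\cB)=\sum_{k=0}^d(-1)^k\binom dkp_k
=\sum_{k=0}^{d-1}(-1)^k\binom{d-1}k\delta_k .
\end{equation}
Let $a$ be the mean of the $a_i$ and $h$ the mean of the $b_i-a_i$. Start
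at $(b_1,\dots,b_d)$ and lower the coordinates from $b_i$ to $a_i$ one at a
time, in a uniformly random order. The expected value of $Q$ after $k$
steps is $p_k$, and the expected length of each step is $h$. So (MC) and
(LC) give $0\le\delta_k\le h$.

From $W\le Q\le M$ we get $p_0\ge d(a+h)-d+1$ and $a\ge p_1$. Thus
\begin{equation}
\label{top}
p_0\ge d(p_1+h)-d+1,\qquad\text{or equivalently}\qquad
p_0+\tfrac{d}{d-1}(h-\delta_0)\le1 .
\end{equation}
For $0\le t<h$ let $S_t:=\{k:\delta_k>t\}$. The set of those $t$ for which
$k\in S_t$ has length $\delta_k$. Since $\sum_k\delta_k=p_0-p_d\le p_0$,
\eqref{pascal} and \eqref{top} yield
\[
\int_0^hc(S_t)\,dt=V_Q(\cB),\qquad
\int_0^hw(S_t)\,dt=\sum_{k=0}^{d-1}\delta_k+\tfrac d{d-1}(h-\delta_0)\le1 .
\]
Integrating $\mu_d^-w(S_t)\le c(S_t)\le\mu_d^+w(S_t)$ and using
$\mu_d^-<0<\mu_d^+$, we obtain $\mu_d^-\le V_Q(\cB)\le\mu_d^+$.

\emph{Attainment.} Given $S$, take $r$ and $h$ as in the statement, and put
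$a:=rh$ and $b:=a+h$. Then $b\le1$, because $w(S)\ge r+1$. To each vertex
of $[a,b]^d$ of depth $k$ assign the value
\[
p_k:=h\,|\{j\in S:j\ge k\}|\ge0 .
\]
Now $\delta_k=p_k-p_{k+1}$ equals $h$ for $k\in S$ and $0$ otherwise, so
\eqref{edges} holds. The upper bound in \eqref{bounds} holds because
$p_0\le b$, and $p_k\le p_1=a$ for $k\ge1$. The identity $hw(S)=1$ says
that equality holds in \eqref{top}, that is, $p_0=db-d+1$. Hence
\[
p_k\ge p_0-kh=ka+(d-k)b-d+1,
\]
which gives the lower bound in \eqref{bounds}. By Theorem \ref{main} these
values extend to a quasi-copula $Q$, and $V_Q([a,b]^d)=hc(S)$ by
\eqref{pascal}.
\end{proof}

\subsection{Minimal volumes}
\label{subsec:min}

List the numbers $\binom{d-1}k$ with $k$ odd, $1\le k\le d-1$, in
nonincreasing order, keeping repetitions. For
$0\le r\le\lfloor d/2\rfloor$ let $A_r$ be the sum of the first $r$ of
them.

\begin{corollary}
\label{cor:min}
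For every $d\ge2$,
\begin{equation}
\label{min}
-\mu_d^-=\max_r\,\max\bigg\{\frac{A_r-1}{r+1},\
\frac{A_r}{r+\frac d{d-1}}\bigg\}.
\end{equation}
For $d\ge7$ the second quotient can be omitted, and the minimal volume is
attained on a box of the form $[\frac r{r+1},1]^d$.
\end{corollary}

\begin{proof}
A minimizing set $S$ has $c(S)<0$. It contains no even $k\ge2$, since
deleting such a $k$ would lower both $c(S)$ and $w(S)$. If it has $r$ odd
elements, their binomial coefficients must sum to $A_r$. The cases $0\in S$
and $0\notin S$ give the two quotients.

The second quotient is the weighted mean of the first one and of $d-1$,
with weights $r+1$ and $\frac1{d-1}$. For $d\ge7$ we have
$A_1\ge\binom{d-1}3\ge\frac{10}3(d-1)$, so $d-1<\frac{A_1-1}2$. Hence the
second quotient never exceeds the maximum of the first.
\end{proof}

The best $r$ is easy to find. Passing from $r$ to $r+1$ replaces either
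quotient by a weighted mean of itself and the next coefficient on the list.
Since the list is nonincreasing, one adds coefficients for as long as they
exceed the current quotient. This gives Table \ref{tab:min}, whose volumes
agree with \cite[Table 1]{BOVZ}. For $d=2,\dots,6$ the second quotient is
the relevant one, the maxima of the first being only
$0,\frac12,1,\frac73,\frac{14}3$.

\begin{table}[ht]
\caption{Minimal volumes, with the optimal sums $A_r$ in \eqref{min}.}
\label{tab:min}
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c|c|c||c|c|c|}
\hline
$d$&$A_r$&$\mu_d^-$&$d$&$A_r$&$\mu_d^-$\\\hline
2&$1$&$-1/3$&11&$252$&$-251/2$\\
3&$2$&$-4/5$&12&$462+330$&$-791/3$\\
4&$3$&$-9/7$&13&$792+792$&$-1583/3$\\
5&$4+4$&$-32/13$&14&$1716+1287$&$-3002/3$\\
6&$10+5$&$-75/16$&15&$3432+2002+2002$&$-7435/4$\\
7&$20$&$-19/2$&16&$6435+5005$&$-3813$\\
8&$35+21$&$-55/3$&17&$11440+11440$&$-22879/3$\\
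9&$56+56$&$-37$&18&$24310+19448$&$-43757/3$\\
10&$126+84$&$-209/3$&&&\\\hline
\end{tabular}
\end{table}

\begin{ex}
The set $S=\{1\}$ gives the volume $-\frac{(d-1)^2}{2d-1}$, which was
conjectured in \cite{UF23} to be the minimum. For every $d\ge5$ the set
$\{1,3\}$ gives a smaller volume, because
$\binom{d-1}3\ge d-1>\frac{(d-1)^2}{2d-1}$.
\end{ex}

\subsection{Maximal volumes}
\label{subsec:max}

List in the same way the numbers $\binom{d-1}k$ with $k$ even,
$2\le k\le d-1$. For $0\le r\le\lfloor(d-1)/2\rfloor$ let $B_r$ be the sum
of the first $r$ of them.

\begin{corollary}
\label{cor:max}
For every $d\ge2$,
\begin{equation}
\label{max}
\mu_d^+=\max_r\frac{B_r+1}{r+1},
\end{equation}
and the maximal volume is attained on a box of the form
$[\frac r{r+1},1]^d$.
\end{corollary}

\begin{proof}
A maximizing set $S$ has $c(S)>0$. Deleting an odd element, or inserting
$0$ if it is absent, would raise $c(S)$ and lower $w(S)$. So $S$ consists
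of $0$ and of $r$ further even numbers, whose binomial coefficients must
sum to $B_r$.
\end{proof}

The same rule for choosing $r$ gives Table \ref{tab:max}, whose volumes
agree with \cite[Table 2]{BOVZ}.

\begin{table}[ht]
\caption{Maximal volumes, with optimal sums $B_r$ in \eqref{max}.}
\label{tab:max}
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|c|c|c||c|c|c|}
\hline
$d$&$B_r$&$\mu_d^+$&$d$&$B_r$&$\mu_d^+$\\\hline
2&$0$ ($r=0$)&$1$&10&$126+84$&$211/3$\\
3&$0$ ($r=0$)&$1$&11&$210+210$&$421/3$\\
4&$3$&$2$&12&$462+330$&$793/3$\\
5&$6$&$7/2$&13&$924+495+495$&$1915/4$\\
6&$10$&$11/2$&14&$1716+1287$&$3004/3$\\
7&$15+15$&$31/3$&15&$3003+3003$&$6007/3$\\
8&$35+21$&$19$&16&$6435+5005$&$11441/3$\\
9&$70$&$71/2$&17&$12870+8008+8008$&$28887/4$\\\hline
\end{tabular}
\end{table}

\subsection{Growth of the solutions and concluding remarks}
\label{subsec:growth}

Put $C_d:=\binom{d-1}{\lfloor(d-1)/2\rfloor}$. By Stirling's formula,
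$C_d\sim2^d/\sqrt{2\pi d}$.

\begin{corollary}
\label{cor:growth}
As $d\to\infty$, we have $\mu_d^+\sim C_d$ and $\mu_d^-\sim-C_d$.
\end{corollary}

\begin{proof}
Since $|c(S)|\le|S|\,C_d\le w(S)\,C_d$, we have $|\mu_d^\pm|\le C_d$.
Binomial coefficients at bounded distance from the central one are
asymptotic to it, so $A_r/C_d\to r$ and $B_r/C_d\to r$ for each fixed $r$.
By \eqref{min} and \eqref{max},
$\liminf_d|\mu_d^\pm|/C_d\ge\frac r{r+1}$ for every $r$.
\end{proof}

The growth is thus slower, by a factor of order $\sqrt d$, than the order
$2^d$ suggested by the data in \cite{BOVZ}. The closed formulas proposed in
\cite[Subsection 3.3]{BOVZ} are asymptotic in absolute value to
$\frac23C_d$ or $\frac34C_d$, so they do not give the extreme volumes once
$d$ is large. The reason is that the optimal $r$, which is at most $3$ in
both tables, tends to infinity with $d$: by Corollary \ref{cor:growth}, no
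bounded $r$ can remain optimal.

\end{document}
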